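# How accurately must the parameters of a Markov decision problem be computed?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Each unknown reward and transition probability of an $N$-state Markov decision problem is produced by its own approximating scheme, with known error bounds. We ask how many steps of these schemes are needed to certify an optimal policy. The standard of comparison is the least number $W^*$ that would suffice if the schemes happened to return exact values.

Suppose that the zero transition probabilities are known, and that the initial error bounds keep the others positive. If the bounds decrease geometrically, one procedure needs at most $O(\log N)$ times the sum of $W^*$ and the cost of $O(\log N)$ extra digits per parameter. This holds in the discounted and in the undiscounted multichain model, with absolute constants. For arbitrary known bounds, the corresponding factor for the best deterministic procedure is of order $N$. If only rewards are unknown, the factor is one, scheme by scheme.

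Only the steps of the schemes are counted. In the general model, our rule for choosing the next step may take exponential time. The main tool is a Harnack inequality for the regret of a policy.

KEY WORDS & PHRASES: *Markov decision problems; approximating schemes; allocation of accuracy; certificates of optimality; Harnack inequality; competitive analysis.*

## 1. INTRODUCTION AND SUMMARY

We study a Markov decision problem (MDP) whose data are expensive to compute, and ask how the computation should be divided among them. The states are $\Omega=\{1,\dots,N\}$, and $K(i)$ is the finite set of alternatives in state $i$. Alternative $k\in K(i)$ has reward $q_i^k$ and transition probabilities $P_{ij}^k$. The criterion is either the return discounted by $0<\beta<1$, or the gain rate, in which case we put $\beta=1$. A policy is *optimal* if it is optimal from every state.

The data depend on an unknown vector $\theta=(\theta_e)_{e\in E}$ with $m$ coordinates. The set $E$ is partitioned into *groups* $E_i^k$, possibly empty, of at most $N$ elements each. The numbers $q_i^k$ and $P_{ij}^k$ are known affine functions of the coordinates in $E_i^k$, with $\sum_jP_{ij}^k\equiv1$. For instance, a group may consist of the reward and all but one of the non-zero probabilities. Let $\Theta$ be the open convex set on which every $P_{ij}^k$ that is not identically zero is positive.

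After $n$ steps, the scheme for coordinate $e$ reports a number $\theta_e(n)$ with

$$|\theta_e(n)-\theta_e|\le\varepsilon_e(n),\qquad n=0,1,\dots\tag{1.1}$$

The bounds $\varepsilon_e(n)$ are known, positive and non-increasing, and tend to zero. Write $B(c,w)=\{z: |z_e-c_e|\le w_e,\ e\in E\}$. Throughout we assume

(A) $\quad B(\theta,\varepsilon(0))\subset\Theta$.

For $\theta\in\Theta$ this holds once finitely many initial reports are dropped. It is automatic when only rewards are unknown. Our main result also assumes

(G) $\quad\varepsilon_e(n)=\varepsilon_e(0)\lambda_e^n$, with $0<\lambda_e<1$. We put $\ell_e=\ln(1/\lambda_e)$.

A *procedure* uses the reports received so far to decide which scheme to advance. It may stop only with a policy that is optimal for every vector of $\Theta$ compatible with the reports. Its *work* $W$ is the total number of steps taken.

Call $u$ a *certificate* if $0<u\le\varepsilon(0)$ and a single policy is optimal throughout $B(\theta,u)$. Define

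$$W^*=\min\Big\{\sum_e n_e:\ (\varepsilon_e(n_e))_{e\in E}\text{ is a certificate}\Big\}.\tag{1.2}$$

When the reports are exact, every procedure needs at least $W^*$ steps, even one designed for this particular $\theta$. The benchmark gives no credit for lucky reports that place $\theta$ at the edge of an error interval. Can a procedure that does not know $\theta$ come close to $W^*$, whatever the reports?

The question is suggested by FEDERGRUEN and SCHWEITZER [7]. They feed converging parameters into value iteration, advancing all schemes together, and assume geometric convergence in the undiscounted case. In their first example they note that the scheme of an alternative can be stopped once a test such as MACQUEEN's [12] shows that alternative to be suboptimal. They do not analyse the resulting work. Two examples show what is involved.

EXAMPLE 1. Let all states be absorbing. States $2,\dots,N$ have one alternative each, with an unknown reward. State 1 has an alternative with known reward $\delta>0$, and another whose unknown reward is in fact $0$. Take identical error bounds and exact reports. Only the scheme in state 1 matters, but no alternative can be eliminated before the problem is solved. Advancing all surviving schemes together therefore costs $NW^*$.

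EXAMPLE 2. Take the $N=2m+3$ states $0$ and $j',j''$ $(1\le j\le m+1)$, with parameters $z_1,\dots,z_m$.

- For $j\le m$, state $j'$ leads to $(j+1)'$ with probability $\frac12+z_j$, and otherwise to $(j+1)''$. State $j''$ leads to each of these with probability $\frac12$.
- States $(m+1)'$ and $(m+1)''$ are absorbing. The only non-zero reward is $1$ per period in $(m+1)'$.
- In state $0$, alternative 1 leads to $(m+1)'$ with probability $\delta$, and otherwise to $1'$. Alternative 2 leads to $(m+1)''$ with probability $\delta$, and otherwise to $1''$.

The difference between the values of $j'$ and $j''$ is $\beta z_j$ times the next such difference. Hence the advantage of alternative 1 is a positive multiple of

$$\delta+(1-\delta)\beta^m z_1z_2\cdots z_m.\tag{1.3}$$

If $\theta=0$, it suffices to compute any one parameter to accuracy $\delta$, or all of them to accuracy $\delta^{1/m}$. Thus digits of different parameters can replace one another, in a way that depends on the unknown $\theta$.

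Put $M=2^{14}N^3$. Under (G), the quantity $W_0=\sum_e(\ln M)/\ell_e$ is the cost of $3\log_2N+14$ binary digits of every parameter. Under (A) and (G), we construct a procedure with

$$W\le4\ln(8N)\,(W^*+W_0)+m\tag{1.4}$$

for all reports satisfying (1.1). Neither the factor nor $W_0$ involves the discount factor, the size of the rewards, mixing times or the chain structure. Without (G), a factor $2N$ is attainable against a certificate sharpened by the factor $M$, and no deterministic procedure improves on this order. If only rewards are unknown, a simpler procedure never advances a scheme that is already more than $6N$ times as accurate as some certificate requires.

We do not know whether the factor $\ln(8N)$ can be replaced by a constant. The procedure behind (1.4) enumerates policies, so (1.4) bounds the work of the schemes and not the total running time. The procedure for unknown rewards solves only $2m+1$ ordinary MDP's per step.

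Later work on non-stationary value iteration, such as HERNÁNDEZ-LERMA [10], concerns convergence and adaptive control with the estimates taken as given. TAN and HARTMAN [16] study the changes in rewards under which a policy stays optimal.

Comparing a procedure with the cheapest certificate goes back to KAHAN [11]. GUPTA, SABHARWAL and SEN [9] allow a query merely to shrink an interval, and obtain the factor 2 for selection and spanning trees. When sums of unknown numbers are compared by exact queries, the best factor is linear in the number of terms (ERLEBACH, HOFFMANN and KAMMER [6]). MEGOW and SCHLÖTER [13] improve on this under stochastic assumptions, using a covering formulation. For noisy samples, CAO and KRISHNAMURTHY [5] give coordinatewise bounds for linear optimization over $0$-$1$ vectors, and AL MARJANI and PROUTIERE [1] treat the identification of an optimal policy in discounted MDP's. We know of no earlier bound like (1.4) for unknown transition probabilities, where the objective is not linear in the unknowns.

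Section 2 contains preliminaries. Section 3 shows that, well inside a box on which one policy is optimal, the regret of every other policy is constant up to a factor 2. Section 4 converts this into linear inequalities for the numbers of digits in a certificate, and derives (1.4) and the results for general error bounds. Section 5 treats unknown rewards.

## 2. NOTATION AND PRELIMINARIES

Policies are pure and stationary unless stated otherwise. At $z\in\Theta$, a policy $f$ has transition matrix $P_f(z)$ and value vector $v_f(z)$, which is its discounted return or its gain. Its recurrent classes do not depend on $z\in\Theta$.

We use three standard facts (PUTERMAN [15], chapters 6, 8 and 9):

- An optimal policy exists, and is also optimal among history-dependent policies.
- The gain of a policy is the limit of $1-\beta$ times its discounted return, as $\beta\uparrow1$.
- The maximal gain vector $v^*$ satisfies $v^*\ge P_fv^*$ for every $f$. It is therefore constant on each recurrent class of every policy.

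Put $J_f=\sum_i(v_f)_i$. By the first fact, $f$ is optimal at $z$ if and only if it maximizes $J_f(z)$.

LEMMA 1. *For each $f$ there is a polynomial $D_f$, positive on $\Theta$, such that $D_f$ and the components of $D_fv_f$ are polynomials which involve only the $N$ groups $E_i^{f(i)}$ and are affine in each of these groups.*

PROOF. For $\beta<1$, take $D_f=\det(I-\beta P_f)$ and apply Cramer's rule. In each determinant that occurs, row $i$ is an affine function of the group $E_i^{f(i)}$.

For the gain, let $r$ be the number of recurrent classes of $f$, which is the algebraic multiplicity of the eigenvalue $1$ of $P_f$. As $\beta\uparrow1$,

$$(1-\beta)^{-r}\det(I-\beta P_f)\to\prod_{\zeta\ne1}(1-\zeta)>0,$$

where $\zeta$ runs over the remaining eigenvalues. Call the limit $D_f$. The numerators in Cramer's rule, multiplied by $(1-\beta)^{1-r}$, converge to $D_fv_f$. A finite-dimensional space of polynomials is closed under pointwise limits on an open set, so these limits have the required form. □

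In particular, $W^*$ is finite for almost every $\theta$. Indeed, outside the zero sets of those rational functions $J_f-J_{f'}$ that do not vanish identically, an optimal policy stays optimal in a neighbourhood.

If $\psi$ is affine and non-negative on $[-1,1]$, then

$$(1-\eta)\psi(0)\le\psi(\eta)\le(1-\eta)^{-1}\psi(0),\qquad0<\eta<1.\tag{2.1}$$

Let $B(\theta,u)\subset\Theta$ and $z\in B(\theta,\eta u)$, and pass from $\theta$ to $z$ by changing one group at a time. Each change is the move from $t=0$ to $t=\eta$ along a segment

$$\{y+th:-1\le t\le1\}\subset B(\theta,u),\qquad h\text{ supported in one group}.\tag{2.2}$$

Lemma 1 and (2.1) therefore give

$$(1-\eta)^N\le D_f(z)/D_f(\theta)\le(1-\eta)^{-N}.\tag{2.3}$$

## 3. A HARNACK INEQUALITY FOR REGRETS

Relative perturbation bounds like (2.3) are familiar for a single Markov chain (O'CINNEIDE [14]). We need one for the *difference* of two values, which may be far smaller than either. Non-negativity of the difference is not enough. When two policies share an alternative, the numerator of the difference can be quadratic in the corresponding group, and a non-negative quadratic can vanish at the centre of an interval. We therefore also use optimality against policies that switch between the two.

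THEOREM 2. *Let $f^*$ be optimal throughout $B(\theta,u)\subset\Theta$, under either criterion. For any policy $f$, put $\Delta=v_{f^*}-v_f$. Then, for $0<\eta<1$ and $z\in B(\theta,\eta u)$,*

$$(1-\eta)^{8N}\Delta_j(\theta)\le\Delta_j(z)\le(1-\eta)^{-8N}\Delta_j(\theta),\qquad j\in\Omega.\tag{3.1}$$

PROOF. Consider a segment (2.2) in the group $E_i^k$, and regard all quantities as functions of $t\in[-1,1]$. Call a function *simple* if it is a non-negative linear combination of products of at most four factors, each a non-negative affine function or the reciprocal of a positive one.

By (2.1), a simple function changes by a factor between $(1-\eta)^4$ and $(1-\eta)^{-4}$ from $t=0$ to $t=\eta$. At most $2N$ groups affect $\Delta$. It therefore suffices to show that each $\Delta_j$ is simple. Write $v=v_f$, $v^*=v_{f^*}$, $D^*=D_{f^*}$ and $p_j=P_{ij}^k$.

Suppose first that at most one of $f,f^*$ uses $k$ in state $i$. Then one of $v,v^*$ is constant. By Lemma 1, $\Delta_j$ is an affine function divided by a positive affine function. Since it is non-negative, it is simple.

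Now let $f(i)=f^*(i)=k$. Let $\tau\ge0$ be the time of the first visit to $i$, and put $\phi_j=\mathbb E_j^f[\beta^\tau;\tau<\infty]$. Then

$$v_j=b_j+\phi_jv_i.$$

Here $b_j$ is the expected discounted reward before $\tau$ if $\beta<1$, and the contribution of the event $\{\tau=\infty\}$ to the gain if $\beta=1$. Neither $b_j$ nor $\phi_j$ depends on $t$.

Following $f$ until $\tau$ and $f^*$ afterwards has value $b_j+\phi_jv_i^*$. Optimality of $f^*$ thus gives

$$\chi_j:=v_j^*-b_j-\phi_jv_i^*\ge0.$$

By Lemma 1, $D^*\chi_j$ is affine. Also

$$\Delta_j=\chi_j+\phi_j\Delta_i.\tag{3.2}$$

It remains to show that $\Delta_i$ is simple. There are three cases.

(i) *Either $\beta<1$, or $i$ is transient under $f$.* The vectors $v$ and $v^*$ satisfy the same equation in state $i$, so $\Delta_i=\beta\sum_jp_j\Delta_j$. Substituting (3.2) yields

$$\Delta_i=\sum_j\frac{\beta\,p_j\,(D^*\chi_j)}{D^*\,\big(1-\beta\sum_lp_l\phi_l\big)}.\tag{3.3}$$

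The last factor of the denominator is affine. It is positive because either $\beta<1$ or the probability of returning to $i$ is less than one. Hence $\Delta_i$ is simple.

(ii) *$\beta=1$, and $i$ is recurrent under $f$ but transient under $f^*$.* Let $C$ be the recurrent class of $f$ containing $i$. The vector $v^*(0)$ is constant on $C$, and $p(t)$ is supported in $C$. Hence $P_{f^*}(t)v^*(0)=v^*(0)$ for all $t$.

Moreover, $v^*(t)$ and $v^*(0)$ agree on the recurrent classes of $f^*$, whose data do not involve $t$. An invariant vector of a stochastic matrix is determined by its values on the recurrent states. So $v^*$ is constant in $t$, and we conclude as in the case of an unshared alternative.

(iii) *$\beta=1$, and $i$ is recurrent under both policies.* For each $j$ with $p_j>0$, let $L_j$ and $Z_j$ be the expected time and reward before $\tau$, starting in $j$ and using $f$. Define $L_j^*$ and $Z_j^*$ likewise for $f^*$. These numbers are finite and independent of $t$. The renewal-reward theorem gives

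$$v_i=\frac{q_i^k+\sum_jp_jZ_j}{1+\sum_jp_jL_j},\qquad v_i^*=\frac{q_i^k+\sum_jp_jZ_j^*}{1+\sum_jp_jL_j^*}.$$

Put $\xi_j=v_i^*(L_j-L_j^*)-(Z_j-Z_j^*)$. Then $D^*\xi_j$ is affine, and

$$\Delta_i=\sum_j\frac{p_j\,(D^*\xi_j)}{D^*\,\big(1+\sum_lp_lL_l\big)}.\tag{3.4}$$

Consider the policy which, starting in $i$, uses $f$ on those excursions from $i$ whose first transition is to $j$, and $f^*$ on all other excursions. Its gain is $v_i^*-p_j\xi_j/\bar L$, where $\bar L$ is its mean excursion length. Optimality of $f^*$ forces $\xi_j\ge0$, so (3.4) is simple. □

## 4. THE MODEL WITH UNKNOWN TRANSITION PROBABILITIES

In this section both rewards and transition probabilities may be unknown. Fix

$$\eta=\frac1{16N},\qquad R=10N^2.$$

Then $(1-\eta)^{8N}\ge\frac12$, $(1-\eta)^N\ge\frac{15}{16}$ and $64R/\eta\le M$. For a multi-index $\alpha$, write $|\alpha|=\sum_e\alpha_e$ and $w^\alpha=\prod_ew_e^{\alpha_e}$. For a polynomial $G$, write $G_\alpha=\partial^\alpha G/\alpha!$.

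We first describe a *test*. Its input consists of the latest reports $c$ and their error bounds $w$, where

$$\theta\in B(c,w),\qquad w\le\eta\,\varepsilon(0).\tag{4.1}$$

By (A), $B(c,w)\subset\Theta$. Let $f_0$ be optimal at $c$. For every policy $f$, form

$$G^f=\kappa_f\,(J_{f_0}-J_f),\qquad\text{where}\quad\kappa_f(z)=\frac{D_{f_0}(z)D_f(z)}{D_{f_0}(c)D_f(c)}.$$

By Lemma 1, $G^f$ is a polynomial in at most $2N^2$ variables. It has degree at most 2 in each variable and total degree at most $2N$. Also $G^f(c)\ge0$. Put

$$\Lambda_f=\max_{\alpha\ne0}|G^f_\alpha(c)|\,(Rw)^\alpha,\tag{4.2}$$

and call $f$ a *rival* if $G^f(c)<\Lambda_f$.

If there is no rival, the test *accepts* $f_0$. Otherwise it takes a rival with the largest $\Lambda_f$, and *returns* a multi-index $\alpha$ attaining (4.2) for that rival.

Looking where plausible solutions disagree is the principle used in [5]. Querying the variables of a leading monomial recalls an argument of Nisan and Smolensky for Boolean decision trees (see BUHRMAN and DE WOLF [4]).

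LEMMA 3. *Assume (A) and (4.1).*

(a) *If the test accepts $f_0$, then $f_0$ is optimal throughout $B(c,w)$.*

(b) *If it returns $\alpha$, then $1\le|\alpha|\le2N$, and every certificate $u$ satisfies*

$$u^\alpha\le(Mw)^\alpha.\tag{4.3}$$

PROOF. For $z\in B(c,w)$ and any multi-index $\alpha$ with entries at most 2, Taylor's formula gives

$$|G^f_\alpha(z)-G^f_\alpha(c)|\,(Rw)^\alpha\le\Lambda_f\sum_{\gamma\ge\alpha,\ \gamma\ne\alpha}\binom\gamma\alpha R^{-|\gamma-\alpha|}.$$

Here $\gamma$ has entries at most 2 and involves only the variables of $G^f$. With the term $\gamma=\alpha$ included, the sum is a product of at most $2N^2$ factors. Each equals $1+R^{-1}+R^{-2}$, $1+2R^{-1}$ or $1$. The product is thus at most $(1+R^{-1})^{4N^2}\le\exp(2/5)<\frac32$. Hence

$$|G^f_\alpha(z)-G^f_\alpha(c)|\,(Rw)^\alpha\le\tfrac12\Lambda_f,\qquad z\in B(c,w).\tag{4.4}$$

(a) By (4.4) with $\alpha=0$, every $f$ that is not a rival has $G^f\ge0$ on $B(c,w)$. If there is no rival, $f_0$ therefore maximizes $J_f$ throughout this box.

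(b) Let $f$ be the chosen rival and $\Lambda=\Lambda_f>0$. The bounds on $|\alpha|$ follow from (4.2) and the degree of $G^f$. Let $f^*$ be optimal throughout $B(\theta,u)$, and put $d_{f'}=J_{f^*}-J_{f'}$ for every policy $f'$.

Apply (2.3) to the box $B(\theta,\varepsilon(0))$. Since $c\in B(\theta,\eta\varepsilon(0))$ and $(16/15)^4<2$, we get

$$\tfrac12\le\kappa_{f'}\le2\quad\text{on }B(\theta,\eta\varepsilon(0)),\text{ for every }f'.\tag{4.5}$$

If $f^*$ is not a rival, then $G^{f^*}(\theta)\ge0$. If it is a rival, then $\Lambda_{f^*}\le\Lambda$, and (4.4) gives $G^{f^*}(\theta)\ge-\Lambda/2$. Furthermore, $G^f(\theta)\le\frac32\Lambda$ by (4.4), because $f$ is a rival. Now

$$d_{f_0}=-G^{f^*}/\kappa_{f^*},\qquad d_f-d_{f_0}=G^f/\kappa_f.$$

So (4.5) yields $d_{f_0}(\theta)\le\Lambda$ and $d_f(\theta)\le4\Lambda$.

By Theorem 2, summed over the states, $0\le d_{f_0}\le2\Lambda$ and $0\le d_f\le8\Lambda$ throughout $B(\theta,\eta u)$. By (4.5), $|G^f|\le16\Lambda$ on that box.

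If $|a_0+a_1t+a_2t^2|\le1$ on $[-1,1]$, then evaluation at $t=0,\pm1$ shows that $|a_j|\le2^j$. Applying this to one variable at a time gives

$$|G^f_\alpha(\theta)|\,(\eta u)^\alpha\le16\cdot2^{|\alpha|}\Lambda.$$

On the other hand, (4.4) and the choice of $\alpha$ give

$$|G^f_\alpha(\theta)|\,(Rw)^\alpha\ge\Lambda/2.$$

Since $|\alpha|\ge1$, we obtain $(\eta u)^\alpha\le32\cdot2^{|\alpha|}(Rw)^\alpha\le(64Rw)^\alpha$. This implies (4.3). □

Thus the test, knowing neither $\theta$ nor $f^*$, finds an inequality that all certificates obey. Under (G) this inequality is linear in the numbers of steps. We respond to it with the multiplicative update used in online covering by BUCHBINDER and NAOR [3] and GUPTA and NAGARAJAN [8].

**Procedure I**, for geometric bounds.

*Step 0.* Set $x_e:=\ln(16N)/\ell_e$ for all $e$.

*Step 1.* Advance each scheme to $n_e=\lfloor x_e\rfloor+1$ steps and apply the test. If it accepts a policy, stop with that policy.

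*Step 2.* Otherwise let $S$ be the support of the returned $\alpha$, and put $s_e=\alpha_e\ell_e$. Increase the $x_e$ with $e\in S$ continuously according to

$$\dot x_e=s_ex_e+\frac U{2N},\qquad U=\sum_{e\in S}s_ex_e,\tag{4.6}$$

until some $x_e$ reaches $n_e$. Return to step 1.

**Procedure II**, for arbitrary bounds. Advance each scheme until $\varepsilon_e(n_e)\le\eta\varepsilon_e(0)$. Then apply the test repeatedly until it accepts. Whenever it returns $\alpha$, advance every scheme in the support of $\alpha$ by one step. This is the witness set method of BRUCE, HOFFMANN, KRIZANC and RAMAN [2], with Lemma 3 supplying the sets.

For a certificate $u$, let $\nu_e(u)=\min\{n:\varepsilon_e(n)<u_e/M\}$.

THEOREM 4. *The following hold in the discounted and in the undiscounted model. In (a) and (b), assume (A), let the reports be any that satisfy (1.1), and let $u$ be any certificate.*

(a) *Under (G), Procedure I stops with an optimal policy, and*

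$$W\le m+4\ln(8N)\sum_e\frac{\ln(M\varepsilon_e(0)/u_e)}{\ell_e}.\tag{4.7}$$

*In particular, (1.4) holds.*

(b) *For arbitrary error bounds, Procedure II stops with an optimal policy, and $W\le2N\sum_e\nu_e(u)$.*

(c) *For all integers $m\ge1$ and $T\ge2$, there are a model with $N=2m+3$ states and error bounds with the following property. Every deterministic procedure has $W\ge mT$ on some input satisfying (A) and (1.1), although for that input $W^*\le T$ and some certificate has $\sum_e\nu_e(u)\le T+m$.*

PROOF. Both procedures ensure (4.1) before applying the test. By Lemma 3(a), they stop only when they are entitled to.

(a) Put

$$y_e=\frac{\ln(M\varepsilon_e(0)/u_e)}{\ell_e},\qquad Y=\sum_ey_e,\qquad X=\sum_ex_e.$$

Initially $X\le Y$. Taking logarithms in (4.3) gives $\sum_Ss_en_e\le\sum_Ss_ey_e$. Since $x_e\le n_e$ during step 2, throughout that step we have

$$0<U\le V:=\sum_{e\in S}s_ey_e.$$

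Consider the potential

$$\Phi=\sum_ey_e\ln\Big(1+\frac{2Nx_e}{y_e}\Big)\ge0.$$

For $e\in S$ put $y'_e=y_eU/V$. Then $y'_e\le y_e$ and $\sum_Ss_ey'_e=U$, so that $s_ey'_e\le U$. The function $y\mapsto y/(x_e+y/(2N))$ is increasing. Hence

$$\dot\Phi=\sum_{e\in S}y_e\,\frac{s_ex_e+U/(2N)}{x_e+y_e/(2N)}\ \ge\ \sum_{e\in S}y'_e\,\frac{s_ex_e+U/(2N)}{x_e+y'_e/(2N)}\ \ge\ \sum_{e\in S}s_ey'_e=U.$$

Since $|S|\le2N$, (4.6) gives $\dot X\le2U\le2\dot\Phi$. Integrate over all executions of step 2, and apply Jensen's inequality with weights $y_e/Y$. At every moment,

$$X\le Y+2\Phi\le Y+2Y\ln(1+2NX/Y).\tag{4.8}$$

Let $r=X/Y$. If $r\ge1$, then $1+2Nr\le3Nr$. Also $\ln r\le\ln4+r/4-1$. So (4.8) gives

$$r\le2\ln(12N)-1+r/2,$$

that is, $r\le4\ln(12N)-2\le4\ln(8N)$. The bound $r\le4\ln(8N)$ is trivial if $r<1$.

The work done so far is $\sum_en_e\le X+m$, so it always obeys (4.7). Each execution of step 2 ends in finite time, since $U$ is positive and increasing, and it causes at least one further step of a scheme. The procedure must therefore stop.

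Finally, take $u_e=\varepsilon_e(n_e^*)$, where $n^*$ attains (1.2). Then $Y=W^*+W_0$, which gives (1.4).

(b) Call the step from $n$ to $n+1$ of scheme $e$ *useful* if $\varepsilon_e(n)\ge u_e/M$. There are at most $\sum_e\nu_e(u)$ useful steps. All steps before the first test are useful, because $\eta\varepsilon_e(0)\ge u_e/M$. Each later round has at most $2N$ steps, and by (4.3) at least one of them is useful.

(c) Use Example 2, with $\sigma=1/(8M)$ and $\delta=(\beta\sigma)^m/4$. Give every scheme the bounds

$$\varepsilon_e(0)=\tfrac14,\qquad\varepsilon_e(n)=\sigma\quad(1\le n<T),\qquad\varepsilon_e(n)=\delta\sigma2^{T-n}\quad(n\ge T).$$

Let all schemes report $0$ before step $T$. From step $T$ on, the first $m-1$ schemes to get there report $\sigma$, and the last one reports $0$. These reports are valid for a vector $\theta$ with one coordinate $0$ and the others $\sigma$. This vector satisfies (A).

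As long as some scheme has not reached step $T$, both values $\pm\sigma^m$ of the product in (1.3) are compatible with the reports. They give (1.3) opposite signs, so the procedure cannot stop. Hence $W\ge mT$.

On the other hand, let $u_e=\delta$ for the zero coordinate and $u_e=\frac14$ for the others. Then $|z_1\cdots z_m|\le\delta$ on $B(\theta,u)$, so alternative 1 is optimal throughout this box. It follows that $W^*\le T$ and $\sum_e\nu_e(u)\le T+m-1$. □

Letting $T\to\infty$ in (c) shows that the factor $2N$ in (b) cannot be lowered below $(N-3)/2$ for odd $N$. Geometric error bounds thus reduce the factor from order $N$ to at most order $\log N$.

Part (a) also permits a comparison on identical inexact reports. Suppose that all actual errors are at most half their bounds. If any procedure stops after $n_e$ steps of scheme $e$, then the box about $\theta$ with radii $\varepsilon_e(n_e)/2$ is compatible with its reports. These radii therefore form a certificate. By (4.7), the bound (1.4) then holds with $W^*$ replaced by the work of that procedure, and $M$ by $2M$.

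## 5. THE MODEL WITH KNOWN TRANSITION PROBABILITIES

Suppose now that each unknown is the reward of one alternative, as in the first example of [7]. Then

$$J_f(z)=J_f(0)+\sum_e\mu_{f,e}z_e,$$

where at most $N$ of the $\mu_{f,e}$ are non-zero. Let $\mathbf 1_e$ be the $e$-th unit vector. Define the *tolerance* of coordinate $e$ by

$$\rho_e=\sup\{r\ge0:\text{ one policy is optimal at }\theta+t\mathbf 1_e\text{ for all }|t|\le r\}.$$

Every certificate has $u_e\le\rho_e$. This much accuracy would be needed even if all other rewards were known.

**Procedure III.** Given the current reports $c$ and bounds $w$, find a policy $f_0$ optimal at $c$. Compute its regret $\max_fJ_f-J_{f_0}$ at each of the $2m$ points $c\pm2Nw_e\mathbf 1_e$. If all these regrets vanish, stop with $f_0$. Otherwise advance by one step a scheme $e$ that gives the largest regret, and repeat.

THEOREM 5. *Let only rewards be unknown. Under either criterion, with arbitrary error bounds and any reports satisfying (1.1):*

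(a) *If Procedure III stops, its policy is optimal throughout $B(c,w)$.*

(b) *It advances scheme $e$ only when $w_e\ge\rho_e/(6N)$. It therefore stops if all $\rho_e$ are positive.*

(c) *Under (G), if $(\varepsilon_e(n_e^*))_{e\in E}$ is any certificate, the final numbers of steps satisfy*

$$n_e\le n_e^*+1+\frac{\ln(6N)}{\ell_e},\qquad e\in E.$$

PROOF. Put

$$\gamma_f=J_{f_0}(c)-J_f(c)\ge0,\qquad\omega_f=2N\max_e|\mu_{f,e}-\mu_{f_0,e}|\,w_e.$$

The largest of the $2m$ regrets is $\Lambda=\max_f(\omega_f-\gamma_f)$. The vector $\mu_f-\mu_{f_0}$ has at most $2N$ non-zero entries, so

$$|J_{f_0}(z)-J_f(z)-\gamma_f|\le\omega_f,\qquad z\in B(c,w).\tag{5.1}$$

(a) By (5.1), the regret of $f_0$ is at most $\Lambda$ throughout $B(c,w)$. The procedure stops only if $\Lambda=0$.

(b) Suppose that $\Lambda>0$ is attained by the coordinate $e$ and the policy $f$. Then $e$ attains the maximum defining $\omega_f$, and $\Lambda=\omega_f-\gamma_f$. Let $d_{f'}$ be the regret of a policy $f'$ at $\theta$. By (5.1),

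$$d_{f_0}\le\Lambda\le\omega_f,\qquad d_f\le\Lambda+\gamma_f+\omega_f=2\omega_f.$$

If $f^*$ is optimal at $\theta+t\mathbf 1_e$ for all $|t|\le r$, then $r|\mu_{f',e}-\mu_{f^*,e}|\le d_{f'}$ for every $f'$. Adding this for $f'=f$ and $f'=f_0$ gives

$$r\,|\mu_{f,e}-\mu_{f_0,e}|\le3\omega_f=6Nw_e\,|\mu_{f,e}-\mu_{f_0,e}|.$$

Since $\omega_f>0$, we obtain $r\le6Nw_e$. Hence $\rho_e\le6Nw_e$.

(c) If $n_e\ge1$, apply (b) to the last step of scheme $e$. This gives $\varepsilon_e(n_e-1)\ge\rho_e/(6N)\ge\varepsilon_e(n_e^*)/(6N)$. Now take logarithms. □

The order $N$ in part (b) cannot be improved, as the last example shows.

EXAMPLE 3. In the undiscounted model, let state 1 offer a choice. One alternative stays there, with known reward $\delta>0$. The other enters the cycle $1\to2\to\dots\to N\to1$, whose $N$ unknown rewards are in fact all $0$. Staying is optimal if and only if $\sum_ez_e\le N\delta$. Hence $\rho_e=N\delta$ for all $e$, while every certificate has $u_e\le\rho_e/N$ for some $e$.

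No bound in terms of individual tolerances is possible when transition probabilities are unknown. In Example 2 with $m\ge2$ and $\theta=0$, each parameter alone can range over its whole domain without changing the optimal policy, and yet $W^*\to\infty$ as $\delta\downarrow0$. This is why Theorem 4 bounds the total work rather than the work of each scheme.
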